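# Capacity Functions of Discrete Memoryless Multicast Networks With Rate-Limited and Perfect Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the capacity of an $N$-node discrete memoryless multicast network can depend on the rates of the $N-1$ feedback pipes from its relays and receivers to the transmitter. An infinite rate stands for perfect feedback. For every $N\ge3$ and every nonempty set of receivers, we show that a continuous function $[0,\infty]^{N-1}\to[0,\infty)$ is a uniform limit of capacity functions if and only if it is nondecreasing and concave. The approximating networks are explicit. They have large finite alphabets, and every node has a channel input.

It follows that the capacities obtained with perfect feedback from the various subsets of nodes can approximate any nonnegative monotone set function. It also follows that Wu's feedback lower bounds can be improved by an arbitrary factor. For every $\epsilon>0$ there is a network in which total feedback rate $\epsilon$ raises the capacity from at most $\epsilon$ to at least $1/\epsilon$, while those bounds give at most $\epsilon$. Finally, we show that "limit" cannot be replaced by equality, and that primitive relay channels obey an additional constraint.

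## I. Introduction

Decode-forward and compress-forward were introduced for the relay channel by Cover and El Gamal [1]. Their network versions are distributed decode-forward [2] and noisy network coding [3]. These schemes draw no benefit from what the transmitter observes.

Feedback to the transmitter of a relay channel was studied by Gabbai and Bross [4] and by Bross and Wigger [5]. Wu [6] extended this work to multicast networks in which every relay and every receiver has its own rate-limited feedback pipe. In his schemes the transmitter collects compression indices and forwards them in cooperation with the other nodes. These works give lower bounds that exceed the known no-feedback lower bounds. They leave open how the capacity itself can vary with the feedback rates.

Other work asks how much a small link can be worth. In the two-user linear deterministic interference channel, a feedback bit adds at most one bit to the sum capacity [7]. A cooperation facilitator for a multiple access channel can be worth far more than its rate [8], and a single bit of communication can change a capacity region [9]. The closest result known to us is that of Kosut, Effros and Langberg [10]. They find relay networks whose capacity has infinite slope in the rate of a facilitator, which sees the outputs of the broadcast stage and talks to the relays. A feedback pipe is more restricted: it starts at a single node and ends at the transmitter, which already knows the message.

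In this paper we determine all continuous functions that can be uniformly approximated by capacity functions in Wu's model. The result holds for any number $N\ge3$ of nodes and for all pipes jointly, from zero rate up to perfect feedback. Apart from nonnegativity, the only constraints are monotonicity and the concavity that comes from time sharing.

Our network hides each payload in one of many tuples of keys, which are spread over the nodes. The channel chooses the tuple, and each node sees only a piece of its index. The nodes can assemble these pieces only after the transmitter has learned them by feedback, because the channel delivers only words that the transmitter lists.

Several ingredients are borrowed.

- A relay that holds a noise key appears in [11], and a random index selecting a key appears in [10, Sec. IV].
- A channel that erases input combinations which fail a test appears in [8].
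- The converse uses rectangles and Lindsey's lemma from communication complexity [12].
- Lemma 1 is a sequential relative of the decompositions of large sets in [13], [14].

Section II gives the model and Section III reviews the earlier bounds. Sections IV and V contain the results and examples. Sections VI–VIII contain the proofs.

*Notation:* Logarithms are binary. Operations on vectors, including the minimum $\wedge$ and the addition of a scalar, act coordinatewise. The first $b$ bits of a string $s$ are denoted by $s|_b$.

## II. System Model

Node 1 is the transmitter, $\mathcal D\subseteq[2:N]$ is a nonempty set of receivers, and $\mathcal R=[2:N]\setminus\mathcal D$ is the set of relays. The network is memoryless, with finite alphabets and law $P(y_2,\dots,y_N|x_1,\dots,x_N)$. The message $M$ is uniform on $[1:\lceil2^{nR}\rceil]$.

In slot $i\in[1:n]$, node $k\ge2$ sends $X_{k,i}(Y_k^{i-1})$, observes $Y_{k,i}$, and feeds back a symbol $F_{k,i}(Y_k^i)\in\mathcal F_{k,i}$. The transmitter sends $X_{1,i}(M,F_2^{i-1},\dots,F_N^{i-1})$. As in [6], the feedback rates $\mathbf r=(r_2,\dots,r_N)$ impose
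$$\prod_{i=1}^n|\mathcal F_{k,i}|\le2^{nr_k},\qquad k\in[2:N]. \tag{1}$$
The value $r_k=\infty$ removes this constraint and gives perfect feedback from node $k$.

A rate is achievable if all receivers can decode $M$ with average error probability tending to zero. The supremum $C(\mathbf r)$ of achievable rates, viewed as a function on $[0,\infty]^{N-1}$, is the *capacity function* of the network. Theorems 1 and 2 are unchanged if the feedback is delayed by one more slot.

## III. Previous Lower Bounds and Motivation

### A. The feedback bounds of Wu

The most general feedback bound in [6] is its Theorem 3. It uses auxiliary variables $V_0,U_0$ and $U_j$, $j\in\mathcal R$, and compressions $\hat Y_k$. Put $\Theta=(V_0,U_0,(U_j)_{j\in\mathcal R},X_2^N)$. Put $\Theta_j=(V_0,U_0,U_j,X_j)$ for a relay and $\Theta_d=X_d$ for a receiver. The joint law is
$$P_{V_0U_0}\prod_{j\in\mathcal R}P_{X_j|V_0}P_{U_j|V_0U_0X_j}\prod_{d\in\mathcal D}P_{X_d}\cdot P_{X_1|\Theta}P_{Y_2^N|X_1^N}\prod_{k=2}^NP_{\hat Y_k|\Theta_kY_k},$$
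subject to $I(\hat Y_k;Y_k|\Theta_k)\le r_k$. One of the rate constraints is
$$R\le I(X_1;\hat Y_2^N,Y_d|\Theta)+\sum_{j\in\mathcal R}I(U_j;Y_j|V_0,U_0,X_j)+\min_{j\in\mathcal R}I(U_0;Y_j|V_0,X_j),\tag{2}$$
where the relay terms are absent if $\mathcal R=\emptyset$. The rates of [6, Theorems 1 and 2] satisfy (2) with some auxiliaries constant.

### B. Motivation

Let $I^*$ be the largest capacity of a point-to-point channel from $X_1$ to a single $Y_k$, with $x_2^N$ held fixed.

**Proposition 1.** Every rate given by [6, Theorems 1–3] is at most $\sum_kr_k+NI^*$.

*Proof.* We have $I(X_1;Y_d|\Theta)\le I^*$ and
$$I(X_1;\hat Y_2^N|\Theta,Y_d)\le I(Y_2^N;\hat Y_2^N|\Theta)\le\sum_kI(\hat Y_k;Y_k|\Theta_k)\le\sum_kr_k .$$
In each remaining term of (2), the auxiliary variable is conditionally independent of the inputs $X_k$, $k\in[2:N]\setminus\{j\}$. Conditioning on these inputs therefore does not decrease the term, and afterwards it is at most $I^*$. There are at most $N-1$ such terms. ∎

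So when all direct links are weak, these schemes deliver at most about one message bit per feedback bit. We will see that capacity obeys no such rule.

## IV. Main Results

For a positive integer $D$, call $f:[0,\infty]^{N-1}\to[0,D]$ *$D$-admissible* if it is nondecreasing, concave on $[0,\infty)^{N-1}$, and satisfies $f(\mathbf r)=f(\mathbf r\wedge D)$.

**Theorem 1.** Let $N\ge3$ and let $f$ be $D$-admissible. For every integer $L\ge L_0(N,D)$ there is an $N$-node network with $I^*\le N/L$ such that, with $\delta=(3N+7)(\log L)/L$,
$$f\big((\mathbf r-\delta)^+\big)-\delta\ \le\ C(\mathbf r)\ \le\ f(\mathbf r+\delta)+\delta \tag{3}$$
for all $\mathbf r\in[0,\infty]^{N-1}$ and all nonempty $\mathcal D$. At any rate above the right side of (3), the probability that a given node $d\in[2:N]$ decodes correctly tends to zero.

*Proof.* See Sections VI and VII.

**Theorem 2.** Let $N\ge3$ and let $\mathcal D$ be nonempty. A continuous function $f$ from the compact set $[0,\infty]^{N-1}$ to $[0,\infty)$ is a uniform limit of capacity functions if and only if it is nondecreasing and is concave on $[0,\infty)^{N-1}$.

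*Proof.* See Section VIII.

*Remark 1.* The receivers in Theorem 1 have channel inputs. This can be avoided if there are at least two relays and only the relays send feedback. Build the network of Section VI on the transmitter and the relays, and let the receivers observe only the common output $G$ and whether the slot is idle. The scheme delivers the message through $G$. The converse still applies because every relay sees $G$.

The next result shows two ways in which Theorem 2 cannot be strengthened. A *primitive relay channel* has $N=3$ and $\mathcal D=\{3\}$. It consists of a broadcast channel from node 1 and a noiseless link from node 2 to node 3.

**Proposition 2.**

(a) In every network, $C(\mathbf 0)=0$ implies $C(\mathbf r)=0$ for all $\mathbf r$.

(b) In every primitive relay channel, $C(0,r_2+r_3)\ge C(r_2,r_3)-r_2$ for all finite $r_2,r_3$.

*Proof.* See Section VIII.

*Remark 2.* By (a), a nonzero function with $f(\mathbf 0)=0$ can be approximated but never attained. By (b), primitive relay channels cannot approximate $\min\{1,2r_2\}$, although general three-node networks can.

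## V. Examples

Throughout this section $N\ge3$ and $\mathcal D$ is nonempty.

### A. Feedback from a subset of the nodes

**Corollary 1.** Let $v$ be a nonnegative nondecreasing function on the subsets of $[2:N]$, and let $\epsilon,\gamma>0$. There is a network such that, for every subset $\mathcal A$,
$$|C(\mathbf r)-v(\mathcal A)|\le\epsilon$$
whenever $r_k\in[\gamma,\infty]$ for $k\in\mathcal A$ and $r_k=0$ for $k\notin\mathcal A$.

*Proof.* Let $\bar v=v([2:N])$, which we may assume positive. Apply Theorem 2 to
$$f(\mathbf r)=\min_{\mathcal B\subseteq[2:N]}\Big\{v(\mathcal B)+\frac{\bar v}{\gamma}\sum_{k\notin\mathcal B}r_k\Big\}.$$
At the stated $\mathbf r$, a set $\mathcal B\supseteq\mathcal A$ contributes $v(\mathcal B)$, and any other set contributes at least $\bar v$. So $f(\mathbf r)=v(\mathcal A)$. ∎

Thus the subsets of nodes whose outputs are useful to the transmitter can form any monotone access structure.

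### B. A little feedback from every node

**Corollary 2.** For every $\epsilon>0$ there is a network with the following properties.

1. If some $r_k=0$, then $C(\mathbf r)\le\epsilon$, even when all other nodes have perfect feedback.
2. If every $r_k=\epsilon/N$, then $C(\mathbf r)\ge1/\epsilon$, while [6, Theorems 1–3] give at most $\epsilon$.

*Proof.* Apply Theorem 1 to $f=(1+1/\epsilon)\min\{1,Nr_2/\epsilon,\dots,Nr_N/\epsilon\}$ with $D$ and then $L$ large. Proposition 1 bounds the earlier rates by $(N-1)\epsilon/N+N^2/L\le\epsilon$. ∎

### C. Much feedback from every node

**Corollary 3.** For every $\epsilon\in(0,1/2)$ there is a network whose perfect-feedback capacity is within $\epsilon$ of one bit, but in which $C(\mathbf r)\ge1/2$ requires $r_k\ge1/(2\epsilon)-1$ for every $k$.

*Proof.* Apply Theorem 2 to $f=\min\{1,\epsilon r_2,\dots,\epsilon r_N\}$. ∎

## VI. The Network and Its Coding Scheme

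### A. The network

Put $w=DL$.

*1) Modes and pointers.* A *mode* is a vector $\mathbf b=(b_2,\dots,b_N)\in[0:w]^{N-1}$. Its payload length is
$$a(\mathbf b)=\lfloor Lf(\mathbf b/L)\rfloor\le w .$$
A *pointer* is an $(N-1)$-tuple of binary strings, each of length at most $w$. Let $\mathcal P$ be the set of pointers.

*2) Keys.* A *key* consists of $w$ blocks, each in $\mathbb F_2\times\mathbb F_2^{L^2}\times\mathbb F_2^{L^2}$. Let $\Sigma$ be the set of keys. Given one key for each $k\in[2:N]$, write block $j$ of key $k$ as $(u_{k,j},v_{k,j},v'_{k,j})$. Define $g:\Sigma^{N-1}\to\{0,1\}^w$ by
$$g_j=\sum_{k=2}^N\big(u_{k,j}+\langle v_{k,j},v'_{k^+,j}\rangle\big)\pmod 2,\qquad j\in[1:w],\tag{4}$$
where $k^+$ is the cyclic successor of $k$ in $[2:N]$. Since $N\ge3$, we have $k^+\ne k$.

The bits $u_{k,j}$ make $g$ *balanced*: if one argument is uniform and the others are fixed, then $g$ is uniform.

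*3) Inputs.* The transmitter's input has three parts: a mode $\mathbf b$, a payload $W\in\{0,1\}^{a(\mathbf b)}$, and a list $\mathcal L$ of $2L^3$ words from $\{0,1\}^w$. The input of node $k$ is a word $Z_k\in\{0,1\}^w$ and a trial key $\tilde K_k\in\Sigma$.

*4) Channel law.* With probability $1-1/L$ the slot is *idle*, and all nodes $k\ge2$ receive an idle symbol. Otherwise the slot is *active*, and the channel proceeds as follows.

- It draws independent uniform *shares* $S_k\in\{0,1\}^w$ and sets $T=(S_2|_{b_2},\dots,S_N|_{b_N})$.
- It draws keys $K_{k,t}$, for $k\in[2:N]$ and $t\in\mathcal P$, uniformly subject to
$$g(K_{2,T},\dots,K_{N,T})\big|_{a(\mathbf b)}=W.\tag{5}$$
- It forms the $N$ *candidates* $Z_2,\dots,Z_N$ and $g(\tilde K_2,\dots,\tilde K_N)$. It replaces every candidate that is not in $\mathcal L$ by an erasure. Call the resulting tuple $G$.
- It gives node $k$ the output $Y_k=\big(S_k,(K_{k,t})_{t\in\mathcal P},G\big)$.

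By balance, the share and keys of any single node are uniform whatever the inputs are. For fixed $x_2^N$, the tuple $G$ takes at most $2^N$ values. Hence $I^*\le N/L$.

### B. The scheme

Fix $\mathbf b=\lfloor L(\mathbf r\wedge D)\rfloor$ and $a=a(\mathbf b)$. The transmitter always uses this mode. Time is divided into frames of $L^3$ slots, and $n_\phi$ denotes the number of active slots in frame $\phi$. Short words are padded with zeros to length $w$. Table I follows the payloads of one frame.

**Table I.** Processing of the payloads of frame $\phi$.

| Frame | $\phi$ | $\phi+1$ | $\phi+2$ | $\phi+3$ |
|---|---|---|---|---|
| Transmitter | sends payloads | receives prefixes | lists prefixes | lists payloads |
| Node $k$ | stores share and keys | feeds back its prefix | sends its prefix as $Z_k$ | sends key $K_{k,T}$ |
| All nodes learn | | | $T$ | $W$ |

*1) Codebook.* Encode the message with a uniformly random binary linear code, and cut the codeword into payloads of $a$ bits, one per slot.

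*2) Source encoding.* The transmitter sends the payloads in order. Throughout frame $\phi$, its list contains the $(N-1)L^2$ prefixes fed back about frame $\phi-2$ and all $L^3$ payloads of frame $\phi-3$. These fit in the list when $L\ge N-1$. The transmitter does not need to know which slots are active.

*3) Relay and receiver encoding.* During frame $\phi+1$, node $k$ feeds back $S_k|_{b_k}$ for the first $L^2$ active slots of frame $\phi$, using dummy values if there are fewer. This takes rate $b_k/L\le r_k$.

Consider the $j$th active slot of frame $\phi$, where $j\le L^2$. In the $j$th active slot of frame $\phi+2$, each node sends the corresponding prefix as $Z_k$. These words are listed, so all nodes learn $T$.

In the $j$th active slot of frame $\phi+3$, each node sends $K_{k,T}$ with all blocks after the $a$th set to zero. By (4) and (5), the last candidate is the padded payload. It is listed, so all nodes receive it.

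*4) Decoding.* From frame $\phi$, all nodes obtain $\min\{L^2,n_\phi,n_{\phi+2},n_{\phi+3}\}$ payloads at known positions. Each $n_\phi$ has mean $L^2$ and variance at most $L^2$, so this minimum has mean at least $L^2-3L$.

These counts are stationary and finitely dependent, so they obey the law of large numbers. The positions depend on neither the message nor the code. A random linear code is decodable with probability tending to one when the number of received bits exceeds the message length by a linear margin. Therefore
$$C(\mathbf r)\ge\Big(1-\frac3L\Big)\frac aL\ge f\big((\mathbf r-1/L)^+\big)-\frac{3D+1}L .$$
This gives the lower bound in (3) for large $L$.

## VII. The Converse

Put $\Delta=(3N+6)\log L$. Constants in $O(\cdot)$ depend only on $N$ and $D$, and $L$ is large in terms of them.

Suppose that node $d$ decodes a message of rate $R$ correctly with probability at least $\eta>0$, for infinitely many $n$. We show that $R\le f(\mathbf r+\delta)+\delta$. This bound is less than $D+1$, so by keeping only the best messages we may assume $R\le D+1$.

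For large $n$, we can fix a pattern of active slots for which the conditional success probability is at least $\eta/2$ and the number $m$ of active slots satisfies $|m-n/L|\le n^{2/3}$. From now on we condition on this pattern and number the active slots $1,\dots,m$.

We write $S_k=(S_{k,i})_i$ and $K_k=(K_{k,i,t})_{i,t}$ for all shares and keys of node $k$, and $F_k$ for all its feedback. The mode, payload length, payload and pointer in slot $i$ are $\mathbf b_i,a_i,W_i,T_i$. The estimate of node $d$ is $\hat M$.

All signals are functions of $(M,S_2,\dots,S_N,K_2,\dots,K_N)$, and these functions are defined even when (5) fails. Let $Q$ be the uniform law of this tuple and $P$ its true law. By the channel definition and balance,
$$P=\Lambda Q,\qquad \Lambda=\prod_{i=1}^m\lambda_i,\qquad \lambda_i=2^{a_i}\mathbb 1\big\{g(K_{2,i,T_i},\dots,K_{N,i,T_i})|_{a_i}=W_i\big\}.\tag{6}$$
In particular, $P\le2^{wm}Q$.

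We first associate with each node a short list of the keys that its transmissions reveal. We then show that message bits pass only through slots whose correct key is on every such list, and that those slots cost feedback.

### A. Marked keys

Let $A=(A_1,\dots,A_J)$ be uniform on a nonempty set $\mathcal A\subseteq\Sigma^J$. Call coordinate $j$ of a point $x\in\mathcal A$ *marked* if
$$\Pr[A_j=x_j\mid A^{j-1}=x^{j-1}]>16/|\Sigma| .$$

**Lemma 1.**

(a) For $j'<j$ and $\sigma\in\Sigma$, we have $\Pr[A_j=\sigma,\ j\text{ is not marked}\mid A^{j'}]\le16/|\Sigma|$.

(b) At most $2^{-h}|\Sigma|^J$ points of $\mathcal A$ have $h$ or more marked coordinates.

*Proof.* Part (a) holds for $j'=j-1$ by definition, and for smaller $j'$ by averaging.

For (b), let $p_j(\sigma)=|\Sigma|\Pr[A_j=\sigma\mid A^{j-1}]$. We have $\sqrt p\le(1+p)/2$ for all $p\ge0$, and $2\sqrt p\le(1+p)/2$ for $p>16$. Hence
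$$\mathbb E\big[p_j(A_j)^{-1/2}\,2^{\mathbb 1\{j\text{ marked}\}}\,\big|\,A^{j-1}\big]\le\frac1{|\Sigma|}\sum_\sigma\frac{1+p_j(\sigma)}2=1 .$$
Also $\prod_jp_j(A_j)=|\Sigma|^J/|\mathcal A|$. So the number $H$ of marked coordinates satisfies $\mathbb E\,2^H\le(|\Sigma|^J/|\mathcal A|)^{1/2}$. Markov's inequality bounds the number of points in (b) by $2^{-h}(|\mathcal A||\Sigma|^J)^{1/2}\le2^{-h}|\Sigma|^J$. ∎

Let $E_k$ consist of node $k$'s channel inputs in the active slots, together with $\hat M$ if $k=d$. It is a function of $(K_k,S_k,G^m)$ and takes at most $2^{O(L^3m)}$ values. Feedback symbols are not included in $E_k$, which is why the argument will allow perfect feedback.

For given $S_k$ and $G^m$, call the set of all $K_k$ that produce a given value of $E_k$ a *fiber*. Order the coordinates $(i,t)$ lexicographically. Let $\mathcal H_k$ be the set of marked coordinates of $K_k$ within its own fiber. Then $\mathcal H_k$ is a function of $(K_k,S_k,G^m)$.

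For each value of $S_k$ there are at most $2^{O(L^3m)}$ pairs $(G^m,E_k)$. Lemma 1(b), a union bound over these pairs, and $P\le2^{wm}Q$ give
$$P\big(|\mathcal H_k|>L^4m\text{ for some }k\big)\le2^{O(L^3m)-L^4m}\le2^{-m}.\tag{7}$$

Call slot $i$ *open* if $(i,T_i)\in\mathcal H_k$ for every $k\in[2:N]$. Let $\mathcal O$ be the set of open slots.

### B. The message passes through open slots

**Lemma 2.** $P\big(\hat M=M,\ \sum_{i\in\mathcal O}a_i\le nR-\Delta m\big)\le2^{-m}$.

*Proof.* Fix the shares, and fix $\beta\in\{0,1\}^{Nm}$. Consider a modified run in which candidates are erased according to $\beta$, regardless of the transmitter's lists. The transmitter still receives the feedback and computes its inputs, so $\Lambda$ and $\mathcal O$ are defined. The true run coincides with the modified run when $\beta$ is the true erasure pattern. It therefore suffices to bound the $Q$-expectation of $\Lambda$ on the stated event in each modified run, and to sum over $\beta$.

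In a modified run, $E=(E_2,\dots,E_N)$ depends only on the keys. Its value determines $G^m$ and $\hat M$. The set of keys that produce a given value of $E$ is the product of the corresponding fibers. Indeed, if every $K_k$ lies in its fiber, induction on $i$ shows that the inputs and $G_i$ take the given values in every slot.

Condition on $E$ and on $M=\hat M$. The latter event has conditional $Q$-probability at most $2^{-nR}$. The arrays $K_k$ are now independent and uniform on their fibers. By causality, $(a_i,W_i,T_i)$ is determined by the keys of the slots before $i$.

Put $\varphi_i=2^{-a_i}$ if slot $i$ is open, and $\varphi_i=1$ otherwise. Then $\lambda_i\varphi_i$ is determined by the keys of slots $1,\dots,i$. We claim that
$$\mathbb E_Q[\lambda_i\varphi_i\mid\text{keys of earlier slots}]\le1+16(N-1)\le16N .$$
The event that slot $i$ is open contributes at most $1$. For each $k$, the event $(i,T_i)\notin\mathcal H_k$ contributes at most $16$. To see this, condition also on the other nodes' keys and apply Lemma 1(a). By balance, the average of $\lambda_i$ over a uniform $K_{k,i,T_i}$ is $1$.

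Iterating the claim gives $\mathbb E_Q\big[\Lambda\,2^{-\sum_{i\in\mathcal O}a_i}\big]\le(16N)^m$ under the same conditioning. The probability in the lemma is therefore at most
$$2^{Nm}\cdot2^{-nR}\cdot(16N)^m\,2^{nR-\Delta m}\le2^{-m}.\qquad∎$$

### C. Open slots cost feedback

The constraint (5) correlates the keys with the shares, so a node might try to learn the pointer from the keys. The next lemma shows that a short exchange of messages cannot exploit this correlation.

We use Lindsey's inequality [12]. If $v,v'$ are independent and uniform on $\mathbb F_2^q$ and $|\psi|,|\psi'|\le1$, then
$$\big|\mathbb E\,\psi(v)\psi'(v')(-1)^{\langle v,v'\rangle}\big|\le2^{-q/2}.$$

**Lemma 3.** Fix a node $k$ and the values of all pointers and payloads in (6). Let $\mathcal B$ be the product of a set of values of $K_k$ and a set of values of $(K_l)_{l\ne k}$. For uniform keys,
$$\mathbb E_Q[\Lambda\mathbb 1_{\mathcal B}]\le(3w)^mQ(\mathcal B)+2^{wm-L^2m/2}.$$

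*Proof.* Expand each indicator in (6) in characters:
$$\Lambda=\sum_{\xi}(-1)^{\sum_{i,j}\xi_{i,j}\,(g_j(K_{2,i,T_i},\dots,K_{N,i,T_i})+W_{i,j})}.$$
Here $\xi$ ranges over binary arrays indexed by $i\le m$ and $j\le a_i$. At most $(3w)^m$ arrays have weight at most $m$, and each contributes at most $Q(\mathcal B)$.

Now let $\xi$ have weight $s>m$. For each $(i,j)$ in its support, take the two vectors in the term $\langle v_{k,j},v'_{k^+,j}\rangle$ of (4) for the keys at $(i,T_i)$. Fix all other key bits. These vectors occur in no other term of (4). The first belongs to node $k$ and the second to another node. Lindsey's inequality with $q=sL^2$ bounds the contribution of $\xi$ by $2^{-L^2m/2}$. There are at most $2^{wm}$ such arrays. ∎

**Lemma 4.** Let $r_k<D$ and $l\in[2:N]\setminus\{k\}$. Let $\mathcal E$ be the event that
$$|\mathcal H_l|\le L^4m\qquad\text{and}\qquad\sum_{i:\,(i,T_i)\in\mathcal H_l}b_{k,i}\ge nr_k+\Delta m ,$$
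where $b_{k,i}$ is entry $k$ of $\mathbf b_i$. Then $P(\mathcal E)\le2^{-m}$, whatever the other feedback rates are.

*Proof.* Fix $M$, and fix $\alpha\in[0:2L^3]^{Nm}$. Consider a second kind of modified run, in which the channel ignores the inputs of nodes $2,\dots,N$. Each entry of $G_i$ is read from the transmitter's list at the position given by $\alpha$, with $0$ meaning an erasure. The true run coincides with this run when $\alpha$ records the true list positions of the candidates. Writing $\Lambda^\alpha$ and $\mathcal E^\alpha$ for the modified quantities, we obtain
$$P(\mathcal E\mid M)\le\sum_\alpha\mathbb E_Q[\Lambda^\alpha\mathbb 1_{\mathcal E^\alpha}\mid M].\tag{8}$$
In a modified run, node $k$ influences the transmitter and the other nodes only through $F_k$.

We first bound $Q(\mathcal E^\alpha\mid M)$. Fix all keys and all shares except $S_k$. Then $\mathcal H_l$ is a function of $F_k$, so by (1) it has at most $2^{nr_k}$ possible values. A value of size at most $L^4m$ has at most $(3L^4)^m$ subsets of size at most $m$.

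On $\mathcal E^\alpha$, one of these subsets consists of pairs $(i,t)$ with distinct slots $i$, whose pointers correctly specify at least $nr_k+\Delta m$ bits of $S_k$. Since $S_k$ is uniform, a union bound gives
$$Q(\mathcal E^\alpha\mid M)\le2^{nr_k}(3L^4)^m2^{-nr_k-\Delta m}=(3L^4)^m2^{-\Delta m}.\tag{9}$$

Next we account for the weight $\Lambda^\alpha$. Fix all shares and consider
$$\Pi=\big(F_k,\ G^m,\ (\mathbf b_i,W_i)_{i\le m}\big).$$
It takes at most $2^{O(Lm)}$ values, because $r_k<D$ and $n\le2Lm$. Its value fixes all pointers and payloads.

The keys for which $\Pi$ has a given value and $\mathcal E^\alpha$ occurs form a product set as in Lemma 3. By induction over time, they are characterized by two separate conditions:

- $K_k$ produces the given $F_k$ when node $k$ is supplied with the given $G^m$.
- $(K_{l'})_{l'\ne k}$ produces the rest of $\Pi$ when the transmitter is supplied with the given $F_k$, and $K_l$ satisfies the two inequalities that define $\mathcal E^\alpha$.

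Apply Lemma 3, sum over the values of $\Pi$, and average over the shares. With (8) and (9), this gives
$$P(\mathcal E)\le(2L^3+1)^{Nm}\Big[(9wL^4)^m2^{-\Delta m}+2^{O(Lm)-L^2m/2}\Big].$$
Since $w=DL$ and $2^\Delta=L^{3N+6}$, the right side is at most $2^{-m}$ for large $L$. ∎

### D. Completion of the proof of Theorem 1

The event $\hat M=M$ has probability at least $\eta/2$. By (7) and Lemmas 2 and 4, for large $n$ there is an outcome on which
$$\sum_{i\in\mathcal O}a_i\ge nR-\Delta m,\qquad\sum_{i\in\mathcal O}b_{k,i}\le nr_k+\Delta m\quad\text{for all }k\text{ with }r_k<D .$$

Put $\boldsymbol\rho=\frac1{Lm}\sum_{i\in\mathcal O}\mathbf b_i$. If $r_k\ge D$, then $\rho_k\le D\le r_k$. Otherwise $\rho_k\le\frac n{Lm}r_k+\Delta/L$. Since $n/(Lm)\to1$, we have $\boldsymbol\rho\le\mathbf r+\delta$ for large $n$.

Concavity, $f(\mathbf 0)\ge0$ and monotonicity now give
$$\frac n{Lm}R-\frac\Delta L\le\frac1m\sum_{i\in\mathcal O}f(\mathbf b_i/L)\le f(\boldsymbol\rho)\le f(\mathbf r+\delta).$$
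Letting $n\to\infty$ proves the upper bound in (3). Since $\eta>0$ was arbitrary, it also proves the last assertion of Theorem 1. ∎

## VIII. Proofs of Theorem 2 and Proposition 2

### A. Theorem 2

Every capacity function is nondecreasing, and it is concave on $[0,\infty)^{N-1}$ by time sharing. Both properties pass to limits.

Conversely, let $f$ have both properties. For an integer $D\ge\max\{1,\max f\}$, the function $f_D(\mathbf r)=f(\mathbf r\wedge D)$ is $D$-admissible. Since $f$ is continuous on a compact space, $f_D\to f$ uniformly as $D\to\infty$. For fixed $D$, uniform continuity on $[0,D]^{N-1}$ shows that both sides of (3), applied to $f_D$, converge uniformly to $f_D$ as $L\to\infty$. ∎

### B. Proposition 2

(a) By time sharing among the receivers, $C(\mathbf 0)=0$ implies that some single receiver $d$ has zero capacity without feedback. Let $\mathcal U\subseteq[2:N]$ consist of $d$ and all nodes that can send a message of their own to $d$ at a positive rate without feedback, when the other nodes assist.

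Suppose that changing only $x_j$, for some $j\notin\mathcal U$, can change the joint law of $(Y_k)_{k\in\mathcal U}$. Then $j$ can signal for one block while the other inputs are held fixed. Afterwards the nodes of $\mathcal U$ take turns forwarding their outputs to $d$. This achieves a positive rate from $j$ to $d$, which is a contradiction both for $j=1$ and for $j\ge2$.

So the law of $(Y_k)_{k\in\mathcal U}$ depends only on $(x_k)_{k\in\mathcal U}$. Hence $Y_d^n$ is independent of $M$ for every code, with any feedback.

(b) Let $c$ be the rate of the noiseless link and $I_3$ the capacity of the direct channel. The cut-set bound gives $C(r_2,r_3)\le I_3+c$ [15]. If $c=0$ the claim follows at once, so assume $c>0$.

Run $B$ copies of a good length-$n$ code in lockstep. After step $i$, pause for $B\log|\mathcal F_{2,i}|/c+O(1)$ slots. During the pause, the relay sends its feedback symbols over the noiseless link, and the receiver passes them to the transmitter. The transmitter uses the pauses to send an independent message over the direct channel.

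Pad the pauses so that, as $B\to\infty$, they occupy a fraction $\theta=r_2/(c+r_2)$ of the time. An outer code across the copies corrects their independent decoding errors, at a rate loss that vanishes as $n\to\infty$. The scheme uses no relay feedback, and receiver feedback of rate at most $r_2+r_3$. Thus
$$C(0,r_2+r_3)\ge(1-\theta)C(r_2,r_3)+\theta I_3\ge C(r_2,r_3)-\theta c\ge C(r_2,r_3)-r_2 .\qquad∎$$

## IX. Conclusion

For $N\ge3$, the nonnegative continuous functions that can be uniformly approximated by capacity functions are exactly the nondecreasing concave ones. In particular, no general bound on the value of a feedback bit holds without restrictions on the network, and the feedback bounds of [6] can miss almost all of the capacity.

The alphabets in our construction grow with the desired accuracy, so the results do not address fixed alphabets or Gaussian networks. We also have not determined whether the capacity function of a single finite network can jump at zero feedback rate, or which functions of both feedback rates arise from primitive relay channels.
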